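\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\cal R}}
\newcommand{\HH}{{\cal H}}
\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\VaR}{{\sf V@R}}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hV}{\widehat{V}}
\def\argmin{\mathop{\rm arg\,min}}

\title{\bf Sample complexity of nested Value-at-Risk control\\ on arbitrary state spaces}
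\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study risk averse Stochastic Optimal Control with known costs and dynamics and iid noise of
unknown distribution. Consider the nested Value-at-Risk of level $\alpha\le 1/2$, with $T\ge3$
stages and $K\ge2$ controls. We show that
$\Theta\big(\alpha\eta^{-2}[T\log(K/\eta)+\log(1/\delta)]\big)$ observations are sufficient, and in
the worst case necessary, to find the optimal value up to a change $\eta\le\alpha/8$ of the level,
with confidence $1-\delta\ge3/4$. The state space and the noise distribution are arbitrary, and the
costs and dynamics are only measurable. The Sample Average Approximation attains this bound. Its
policy, however, can need exponentially many observations in $T$, even for a Lipschitz system with
three state variables. We introduce anchored dynamic equations, which give a policy from a sample
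exceeding the lower bound only by a factor polylogarithmic in $T$. For bounded costs, the upper
bounds extend to all measurable law invariant, monotone and translation equivariant risk
functionals, with the change of the level replaced by a perturbation of the tail probabilities.
Discounted problems and finite Markov Decision Processes are also discussed.
\end{abstract}

\section{Introduction}

This paper studies how many observations of the noise are needed to solve a Stochastic Optimal
Control (SOC) problem with a nested risk functional. Nested functionals were developed for convex
risk measures in \cite{RS06,Rus10}. Shapiro and Li \cite{SL25} gave a construction which does not
need convexity. Their main example is the Value-at-Risk $\VaR_\alpha$, whose nested form also
appears in economics as a model of dynamic quantile preferences \cite{dCG19}.

For this functional, \cite[Theorem 3.1]{SL25} bounds the error of the Sample Average Approximation
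(SAA) of the value function of a discounted problem. It assumes that the state and control sets are
compact subsets of Euclidean spaces, the data are $L$-Lipschitz, the noise has finite support, and
no event has probability within $\kappa$ of $\alpha$. The sample size is then proportional, up to
logarithms, to $\kappa^{-2}$, to the dimension, and to $(1-\beta)^{-1}$, where $\beta$ is the
discount factor. For continuous noise, \cite[Remark 3.2]{SL25} indicates a bound under the
restriction $\beta L<1$ and a growth condition which involves the unknown value function. This
leaves open what can be guaranteed for a general distribution, whether the linear growth in the
horizon is necessary, and how to obtain a good policy.

The related results known to us concern other objectives. Limit theorems for the SAA of risk neutral
SOC are given in \cite{SC21,MS25}, and static (not nested) risk measures are treated in \cite{CL26}.
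For finite Markov Decision Processes (MDPs), there are sample bounds for the nested Average
Value-at-Risk \cite{DKZ25} and for nested optimized certainty equivalents \cite{MT26}. These
functionals are convex, and the bounds rely on their continuity with respect to the distribution.
Risk neutral MDPs with iid exogenous contexts are studied in \cite{Pla26}. The sparse sampling
method \cite{KMN02} allows an arbitrary state space in the risk neutral case, with a sample size
exponential in the horizon.

The Value-at-Risk is discontinuous in the distribution, and even for one stage no sample size
guarantees a small error in its value. We therefore measure the error in the {\em level}, as is
customary for static chance constraints \cite{LA08}. Let $v(\theta)$ be the optimal value and
$v(\pi,\theta)$ the value of a policy $\pi$, when $\VaR_\theta$ is used at every stage. We look for
a number $\hat v$ and a policy $\hat\pi$ such that, with probability at least $1-\delta$,
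\begin{equation}\label{goal}
v(\alpha+\eta)\le\hat v\le v(\alpha-\eta)\qquad\text{and}\qquad v(\hat\pi,\alpha)\le v(\alpha-\eta).
\end{equation}
Suppose that the noise is iid, that there are $T$ stages and $K<\infty$ controls, and that
$\alpha\le1/2$ and $\eta\le\alpha/8$. Our main results are the following.
\begin{itemize}
\item The SAA value satisfies \eqref{goal} with a single sample of size
$O\big(\alpha\eta^{-2}[T\log(K/\eta)+\log(1/\delta)]\big)$, used at all stages. Only measurability
is required of the costs and dynamics (Theorem \ref{th-var}). For $K\ge2$, $T\ge3$ and
$\delta\le1/4$, no method improves on this by more than an absolute constant, either for the value
or for the policy (Theorem \ref{th-lower}).
\item The SAA {\em policy} can need a sample of order $2^{T/2}$. This happens for $\alpha=1/2$ in a
Lipschitz system with uniform noise (Theorem \ref{th-fail}).
\item A new procedure, based on {\em anchored} dynamic equations, gives a policy satisfying
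\eqref{goal} with a sample size which is optimal up to a factor polylogarithmic in $T$ (Theorem
\ref{th-var}).
\item For bounded costs, both upper bounds hold for general law invariant risk functionals, without
convexity or continuity (Theorems \ref{th-value} and \ref{th-policy}).
\item For discounted problems with bounded costs we also allow compact control sets, under the
Lipschitz assumption of \cite{SL25} (Theorem \ref{th-disc}). For every noise distribution and almost
every $\alpha$, this gives the rate $N^{-1/2}$, up to logarithms, with no change of the level, no
growth condition and no restriction on $\beta L$ (Corollary \ref{cor-ae}).
\end{itemize}
We do not know whether the polylogarithmic factor for policies can be removed. All results concern
the number of observations. On a general state space the computations may take time exponential in
$T$.

The proofs borrow several ideas. Conditioning on the few observations which determine a state is in
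the spirit of sample compression \cite{LW86}. Halving an error in successive rounds, while keeping a
monotone bound, is used in variance reduced value iteration \cite{Sid18}. There the linearity of the
expectation is essential, and the anchored equations serve as a substitute for it. They let the risk
level depend on the value, as does the Lambda Value-at-Risk of \cite{FMP14}. The lower bound uses the
classical $\chi^2$ comparison with a mixture (e.g., \cite{Tsy09}).

The notation is as follows. We write $[a]_+:=\max\{0,a\}$. The {\em tail function} of a random
variable $Z$ under a probability measure $Q$ is $S^Q_Z(z):=Q(Z>z)$. The empirical measure of an iid
sample $\xi^1,\dots,\xi^n$ from $P$ is $P_n$, and $\Pr$ is probability with respect to the sample.
By $C$ we denote sufficiently large absolute constants.

\section{Risk functionals}

We consider law invariant functionals $\R^Q(Z)=\rho(S^Q_Z)$, where $\rho$ is a real valued mapping
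defined on the tail functions of bounded random variables.

\begin{assumption}\label{as-risk}
{\rm (i)} If $S\le S'$, then $\rho(S)\le\rho(S')$. {\rm (ii)} $\R^Q(0)=0$ and $\R^Q(Z+b)=\R^Q(Z)+b$
for $b\in\bbr$. {\rm (iii)} The mapping $\rho$ is measurable with respect to the sigma algebra
generated by the evaluations $S\mapsto S(z)$.
\end{assumption}

Fix $B>0$. For $\sigma\in\bbr$ and a real valued random variable $Z$ define
\begin{equation}\label{pert}
\R^Q_\sigma(Z):=\rho\big(S^Q_{Z,\sigma}\big),\qquad
S^Q_{Z,\sigma}(z):=
\begin{cases}
1,&z<0,\\
\min\Big\{1,\big[\sqrt{Q(Z>z)}+\sigma\big]_+^2\Big\},&0\le z<B,\\
0,&z\ge B.
\end{cases}
\end{equation}
Since $S^Q_{Z,\sigma}$ is the tail function of a distribution on $[0,B]$, we have
$\R^Q_\sigma(Z)\in[0,B]$. Suppose that $0\le Z\le B$. Then $\R^Q_0(Z)=\R^Q(Z)$. For $\sigma>0$, the
numbers $\R^Q_\sigma(Z)$ and $\R^Q_{-\sigma}(Z)$ are the largest and the smallest risk of a
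distribution on $[0,B]$ whose tail function $S$ satisfies
$\sup_z|S(z)^{1/2}-S^Q_Z(z)^{1/2}|\le\sigma$. Thus $\R_\sigma$ is a robust counterpart of $\R$.

\begin{example}\label{ex-var}
For $\theta\in(0,1)$ let $\VaR^Q_\theta(Z):=\inf\{z:Q(Z>z)\le\theta\}$. This functional satisfies
Assumption \ref{as-risk}, is nonincreasing in $\theta$, and
\begin{equation}\label{equiv}
\VaR^Q_\theta(Z)\le z\quad\text{iff}\quad Q(Z>z)\le\theta .
\end{equation}
For $\R=\VaR_\alpha$ the perturbation \eqref{pert} is a change of the level. Indeed, if $0\le Z\le B$
and $0<\sqrt\alpha-\sigma<1$, then by \eqref{equiv},
\begin{equation}\label{level}
\R^Q_\sigma(Z)=\VaR^Q_{\theta}(Z)\quad\text{with}\quad\theta=(\sqrt\alpha-\sigma)^2 .
\end{equation}
\end{example}

\begin{lemma}\label{lem-basic}
Let Assumption {\rm\ref{as-risk}} hold.
\begin{itemize}
\item[{\rm(a)}] If $\sqrt{Q(Z>z)}\le\sqrt{Q'(Z'>z)}+s$ for all $z$, then
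$\R^Q_\sigma(Z)\le\R^{Q'}_{\sigma+s}(Z')$ for all $\sigma$. In particular, $\R^Q_\sigma(Z)$ is
nondecreasing in $Z$ and in $\sigma$, and $Q(Z>Z')\le r^2$, $r\ge0$, implies
$\R^Q_\sigma(Z)\le\R^Q_{\sigma+r}(Z')$.
\item[{\rm(b)}] $\R^Q_\sigma(Z+b)\le\R^Q_\sigma(Z)+b$ for $b\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypothesis of (a) gives $S^Q_{Z,\sigma}\le S^{Q'}_{Z',\sigma+s}$. If $Q(Z>Z')\le r^2$, then
$Q(Z>z)\le Q(Z'>z)+r^2$, and the square root is subadditive. For (b) it suffices to check that
$S^Q_{Z+b,\sigma}(z)\le S^Q_{Z,\sigma}(z-b)$. The right side is $1$ for $z<b$, the left side is $0$
for $z\ge B$, and the two sides agree for $b\le z<B$.
\end{proof}

\subsection{Empirical tail functions}

For a measurable function $Z$ of the noise put
\[
\Delta_n(Z):=\sup_{z\in\bbr}\Big|\sqrt{P_n(Z>z)}-\sqrt{P(Z>z)}\Big| .
\]
The following estimate is a uniform version of Okamoto's inequalities \cite{Oka58}.

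\begin{lemma}\label{lem-dev}
For every $r>0$ we have $\Pr\big(\Delta_n(Z)>r\big)\le(4/r)e^{-nr^2/4}$.
\end{lemma}

\begin{proof}
By \eqref{equiv}, a sample of $Z$ can be generated as $\VaR^P_{U_i}(Z)$ with $U_i$ iid uniform on
$(0,1)$. Then $P_n(Z>z)=G(P(Z>z))$, where $G(p)$ is the fraction of the $U_i$ below $p$. The
Kullback--Leibler divergence between Bernoulli distributions with means $p'$ and $p$ is at least
$(\sqrt{p'}-\sqrt p)^2$. Hence Chernoff's bound gives
$\Pr\big(|\sqrt{G(p)}-\sqrt p|>r/2\big)\le2e^{-nr^2/4}$. Apply this at the points $p=(i/m)^2$,
$0<i<m$, where $m:=\lceil2/r\rceil$. There is no deviation at $p=0$ and $p=1$. If the deviation is at
most $r/2$ at all these points, then by monotonicity of $G$ it is at most $r/2+1/m\le r$ on $[0,1]$.
\end{proof}

\section{Risk averse Stochastic Optimal Control}\label{sec-soc}

Consider the system $x_{t+1}=\Phi_t(x_t,u_t,\xi_t)$, $t=1,\dots,T$, with a given initial state $x_1$
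and the total cost $\sum_{t=1}^Tc_t(x_t,u_t,\xi_t)+c_{T+1}(x_{T+1})$. Here $x_t\in\X_t$, $u_t\in\U$
and $\xi_t\in\Xi$. A policy chooses $u_t$ as a measurable function of $x_t$ and
$\xi_1,\dots,\xi_{t-1}$. The functions $c_t$ and $\Phi_t$ are known.

\begin{assumption}\label{as-soc}
The sets $\X_t$ and $\Xi$ are measurable spaces, the set $\U$ has $K<\infty$ elements, and the
mappings $\Phi_t$ and the real valued costs $c_t$ are measurable. The variables $\xi_1,\dots,\xi_T$
are iid with distribution $P$.
\end{assumption}

\begin{assumption}\label{as-bound}
There are constants $b_t$ such that $0\le c_t\le b_t$ and $b_1+\dots+b_{T+1}\le B$.
\end{assumption}

Assumptions \ref{as-risk}, \ref{as-soc} and \ref{as-bound} are in force throughout this section. For
$x\in\X_t$, $u\in\U$ and $g:\X_{t+1}\to\bbr$ write
\[
Z_{x,u}[g](\xi):=c_t(x,u,\xi)+g\big(\Phi_t(x,u,\xi)\big).
\]
The dynamic equations associated with $\R_\sigma$ are $V^\sigma_{T+1}=c_{T+1}$ and
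\begin{equation}\label{dyn}
V^\sigma_t(x)=\min_{u\in\U}\R^P_\sigma\big(Z_{x,u}[V^\sigma_{t+1}]\big),\qquad t=T,\dots,1 .
\end{equation}
For $\sigma=0$ all the random variables in \eqref{dyn} take values in $[0,B]$, so $V^0_1(x_1)$ is the
optimal value of the nested risk averse problem (cf., \cite[Section 3]{SL25}). The nested risk of a
policy $u_t=\pi_t(x_t)$ is $J^\pi_1(x_1)$, where $J^\pi_{T+1}=c_{T+1}$ and
$J^\pi_t(x)=\R^P_0(Z_{x,\pi_t(x)}[J^\pi_{t+1}])$. The SAA value functions $\hV_t$ solve \eqref{dyn}
with $\sigma=0$ and with $P$ replaced by $P_N$. The same sample is used at every stage.

All functions constructed below are jointly measurable in the state and the sample. This follows by
backward induction from Fubini's theorem and Assumption \ref{as-risk}(iii), if ties between controls
are broken by a fixed order. Let $|\X|:=|\X_1|+\dots+|\X_T|$, which may be infinite, and define
\begin{equation}\label{Lambda}
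\Lambda(s):=\min\Big\{T\log\big(18K/s^2\big),\ \log\big(18K|\X|/s^2\big)\Big\}.
\end{equation}

\subsection{Anchored dynamic equations}

Given parameters $s>0$ and $d>0$ and a number $a\ge0$, put
\begin{equation}\label{anch}
\HH^Q_\sigma(Z,a):=\min_{j=0,1,2,\dots}\ \max\big\{a+jd,\ \R^Q_{\sigma-2js}(Z)\big\}.
\end{equation}
The minimum is attained, since $a+jd\to\infty$. In words, the risk functional may be relaxed by $2s$
for every step of length $d$ by which the reported value exceeds $a$. Lemma \ref{lem-basic}(a) applies
to each term in \eqref{anch}, and therefore holds for $\HH$ with $a$ fixed.

An {\em anchor} is a sequence $a=(a_1,\dots,a_T)$ of measurable functions $a_t:\X_t\to[0,\infty)$. We
denote by $W[Q,\sigma,a]$ the solution of the equations $W_{T+1}=c_{T+1}$ and
\begin{equation}\label{anchdyn}
W_t(x,u)=\HH^Q_\sigma\big(Z_{x,u}[W_{t+1}],a_t(x)\big),\qquad W_t(x)=\min_{u\in\U}W_t(x,u).
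\end{equation}
For $a=0$ and $d=B$ the minimum in \eqref{anch} is attained at $j=0$. So \eqref{dyn} and its SAA
counterpart are special cases of \eqref{anchdyn}.

The next lemma compares the empirical and the true solutions. The comparison cannot hold at all states
at once, since a state may encode the whole sample. We show that it fails at a state only if a local
error occurs there or if it fails at many successors. For $s\in(0,1/3]$ and a sample size $n$ we use
the notation
\begin{equation}\label{const}
r:=s/3,\qquad A:=2K/r^2=18K/s^2,\qquad q:=(8K/r)e^{-nr^2/4}.
\end{equation}
Since $r\le1/9$, we have $2q\le Ae^{-ns^2/36}$.

\begin{lemma}\label{lem-comp}
Let $s\in(0,1/3]$, and let $(a,a')$ be a pair of random anchors, independent of the sample
$\xi^1,\dots,\xi^n$. Put $\hW:=W[P_n,\sigma,a]$ and $W^\pm:=W[P,\sigma\pm s,a']$. Call a state
$x\in\X_t$ {\rm regular} if
\[
W^-_t(x,u)\le\hW_t(x,u)\le W^+_t(x,u)\quad\text{for all }u\in\U .
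\]
\begin{itemize}
\item[{\rm(i)}] Suppose that $n\ge T/r^2$ and that $\Pr\big(a_t(x)\ne a'_t(x)\big)\le\mu A^{T-t}q$
for all $t$ and $x\in\X_t$. Then for all $t$ and $x\in\X_t$,
\[
\Pr(x\text{ is not regular})\le2(\mu+1)A^{T-t}q .
\]
\item[{\rm(ii)}] If $|\X|<\infty$, then the probability that $a=a'$ and some state is not regular is
at most $|\X|\,q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I_t(x)$ be the indicator of the event that $x\in\X_t$ is not regular, and let $I_{T+1}:=0$. Let
$D_t(x)$ be the indicator of the event that $a_t(x)\ne a'_t(x)$, or that
$\Delta_n(Z_{x,u}[W^\pm_{t+1}])>2r$ for some $u$ and some choice of the sign. We claim that
\begin{equation}\label{rec}
I_t(x)\le D_t(x)+\frac1{r^2n}\sum_{u\in\U}\sum_{i=1}^nI_{t+1}\big(\Phi_t(x,u,\xi^i)\big).
\end{equation}
Suppose that the right side is less than $1$. Fix $u$ and write $\widehat Z:=Z_{x,u}[\hW_{t+1}]$ and
$Z^\pm:=Z_{x,u}[W^\pm_{t+1}]$. Then $D_t(x)=0$, and $Z^-\le\widehat Z\le Z^+$ outside a set of
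$P_n$-measure at most $r^2$. Hence for all $z$,
\begin{align*}
\sqrt{P_n(\widehat Z>z)}&\le\sqrt{P_n(Z^+>z)}+r\le\sqrt{P(Z^+>z)}+s,\\
\sqrt{P(Z^->z)}&\le\sqrt{P_n(Z^->z)}+2r\le\sqrt{P_n(\widehat Z>z)}+s .
\end{align*}
Since $a_t(x)=a'_t(x)$, Lemma \ref{lem-basic}(a) shows that $x$ is regular. This proves \eqref{rec}.

The functions $W^\pm$ are independent of the sample. By Lemma \ref{lem-dev}, at a fixed state the
probability that one of the $2K$ deviations exceeds $2r$ is at most $q$. Part (ii) follows from the
union bound and \eqref{rec}.

For part (i) we iterate \eqref{rec} and obtain
\begin{equation}\label{paths}
I_t(x)\le\sum_{j=0}^{T-t}\frac1{(r^2n)^j}\sum_{u_1,\dots,u_j}\ \sum_{i_1,\dots,i_j}D_{t+j}(y),
\end{equation}
where $y$ is the state reached from $x$ under the controls $u_1,\dots,u_j$ and the noise values
$\xi^{i_1},\dots,\xi^{i_j}$. Fix these controls and indices. The state $y$ is independent of
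$(a,a')$, so $\Pr\big(a_{t+j}(y)\ne a'_{t+j}(y)\big)\le\mu A^{T-t-j}q$. Now condition on $(a,a')$ and
on $\xi^{i_1},\dots,\xi^{i_j}$. This fixes the $2K$ functions $Z_{y,u}[W^\pm_{t+j+1}]$. If the
conditioned observations are replaced in $P_n$ by fresh independent copies, the sample is again iid
from $P$. The replacement changes each empirical probability by at most $T/n\le r^2$, and hence
changes $\Delta_n$ by at most $r$. By Lemma \ref{lem-dev}, the conditional probability that one of
the original $2K$ deviations exceeds $2r$ is at most $q$. Taking expectations in \eqref{paths} and
using $K/r^2=A/2$, we get
\[
\bbe\,I_t(x)\le\sum_{j=0}^{T-t}(A/2)^j\big(\mu A^{T-t-j}+1\big)q\le2(\mu+1)A^{T-t}q .\qedhere
\]
\end{proof}

\subsection{Sample complexity of the optimal value}

\begin{theorem}\label{th-value}
Let Assumptions {\rm\ref{as-risk}}, {\rm\ref{as-soc}} and {\rm\ref{as-bound}} hold, and let
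$\sigma\in(0,1/3]$ and $\delta\in(0,1)$. If
\[
N\ge36\,\sigma^{-2}\big[\Lambda(\sigma)+\log(1/\delta)\big],
\]
then $V^{-\sigma}_1(x_1)\le\hV_1(x_1)\le V^\sigma_1(x_1)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $s=\sigma$, $d=B$ and $n=N$. Then $\hV=W[P_N,0,0]$ and $V^{\pm\sigma}=W[P,\pm s,0]$, so Lemma
\ref{lem-comp} applies with $a=a'=0$ and $\mu=0$. If the minimum in \eqref{Lambda} is the first term,
then $N\ge T/r^2$, and the probability of failure is at most
$2A^{T-1}q\le A^Te^{-N\sigma^2/36}\le\delta$. Otherwise it is at most
$|\X|q\le|\X|Ae^{-N\sigma^2/36}\le\delta$.
\end{proof}

\subsection{Sample complexity of policies}

Theorem \ref{th-value} does not give a policy. The functions $V^{-\sigma}$ and $V^\sigma$ can be far
apart, and a function lying between them need not satisfy any of the equations \eqref{dyn}, even
approximately. Theorem \ref{th-fail} below shows that this difficulty is real. For the anchored
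equations, in contrast, the corresponding upper and lower solutions differ by at most $d$.

We say that a sequence $h=(h_t)$ of measurable functions is a {\em $\sigma$-supersolution} if
$h_{T+1}=c_{T+1}$ and $h_t(x)\ge\min_u\R^P_\sigma(Z_{x,u}[h_{t+1}])$ for all $t\le T$ and $x\in\X_t$.

\begin{lemma}\label{lem-anch}
Let $h$ be a $\sigma$-supersolution, and let $a$ be an anchor with $a_t\le h_t\le a_t+2d$ for
$t\le T$. Put $W^+:=W[P,\sigma,a]$ and $W^-:=W[P,\sigma-2s,a]$. Then the following holds for all
$t\le T$ and $x\in\X_t$.
\begin{itemize}
\item[{\rm(a)}] $W^+_t(x)\le h_t(x)$ and $W^+_t(x)\le W^-_t(x)+d$.
\item[{\rm(b)}] $W^+$ is a $(\sigma-4s)$-supersolution.
\item[{\rm(c)}] If $W^-_t(x,u)\le W^+_t(x)$, then
$\R^P_{\sigma-6s}\big(Z_{x,u}[W^-_{t+1}]\big)\le W^-_t(x)+d$.
\end{itemize}
\end{lemma}

\begin{proof}
Both inequalities in (a) hold at stage $T+1$. Suppose that they hold at stage $t+1$. The choice $j=0$
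in \eqref{anch} gives
\[
W^+_t(x)\le\max\Big\{a_t(x),\ \min_u\R^P_\sigma\big(Z_{x,u}[h_{t+1}]\big)\Big\}\le h_t(x).
\]
Next, let $j$ attain the minimum which defines $W^-_t(x,u)$, so that
\[
W^-_t(x,u)=\max\Big\{a_t(x)+jd,\ \R^P_{\sigma-2(j+1)s}\big(Z_{x,u}[W^-_{t+1}]\big)\Big\}.
\]
Use the index $j+1$ for $W^+_t(x,u)$. By Lemma \ref{lem-basic},
\[
W^+_t(x,u)\le\max\Big\{a_t(x)+(j+1)d,\ \R^P_{\sigma-2(j+1)s}\big(Z_{x,u}[W^-_{t+1}]+d\big)\Big\}
\le W^-_t(x,u)+d .
\]
This proves (a).

If $\HH^P_\tau(Z,a_t(x))\le a_t(x)+2d$, then the minimizing index in \eqref{anch} is at most $2$, and
hence
\begin{equation}\label{two}
\R^P_{\tau-4s}(Z)\le\HH^P_\tau(Z,a_t(x)).
\end{equation}
By (a) we have $W^+_t(x)\le a_t(x)+2d$. Applying \eqref{two} with $\tau=\sigma$ to a control which
attains $W^+_t(x)$ gives (b). In (c) we apply it with $\tau=\sigma-2s$ and get
$\R^P_{\sigma-6s}(Z_{x,u}[W^-_{t+1}])\le W^-_t(x,u)\le W^+_t(x)\le W^-_t(x)+d$.
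\end{proof}

Thus, if a supersolution is known to within $2d$, then another one, which is no larger, can be
estimated to within $d$. The sample size for this step does not depend on $d$.

\paragraph{The anchored procedure.}
Given $\sigma\in(0,1/3]$ and $\e\in(0,B)$, let
\[
\ell:=\lceil\log_2(TB/\e)\rceil,\qquad s:=\sigma/(7\ell),\qquad d_k:=2^{-k}B,\qquad
\sigma_k:=\sigma-4ks .
\]
Split the sample into $\ell$ batches of size $n$, with empirical measures $P^1_n,\dots,P^\ell_n$.
Start with $a^0:=0$. In round $k=1,\dots,\ell$ use the parameters $s$ and $d=d_k$, and set
\[
\hW^k:=W\big[P^k_n,\ \sigma_{k-1}-s,\ a^{k-1}\big],\qquad a^k_t(x):=\hW^k_t(x).
\]
The output is the policy $\hat\pi_t(x)\in\argmin_{u\in\U}\hW^\ell_t(x,u)$.

\begin{theorem}\label{th-policy}
Let Assumptions {\rm\ref{as-risk}}, {\rm\ref{as-soc}} and {\rm\ref{as-bound}} hold, let
$\delta\in(0,1)$, and let $n\ge36s^{-2}[\Lambda(s)+\log(2^{\ell+1}/\delta)]$. Then, with probability
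at least $1-\delta$, the anchored procedure gives
\begin{equation}\label{guar}
J^{\hat\pi}_1(x_1)\le\hW^\ell_1(x_1)+\e\le V^\sigma_1(x_1)+\e .
\end{equation}
In particular, it suffices to have
$N\ge C\ell^3\sigma^{-2}\big[\Lambda(\sigma/(7\ell))+\ell+\log(1/\delta)\big]$ observations in total.
\end{theorem}

\begin{proof}
{\em Step 1: a sequence of supersolutions.} For the analysis we construct $\sigma_k$-supersolutions
$h^k\le V^\sigma$, $k=0,\dots,\ell$, where $h^k$ is nonnegative and depends only on $P$ and the first
$k$ batches. Let $h^0:=V^\sigma$, and put
\[
E^k_t:=\big\{x\in\X_t:\ h^k_t(x)\notin[a^k_t(x),\,a^k_t(x)+d_k]\big\}.
\]
The sets $E^0_t$ are empty, since $0\le V^\sigma_t\le B$. Given $h^{k-1}$, define an anchor $a'$ by
$a'_t:=h^{k-1}_t$ on $E^{k-1}_t$ and $a'_t:=a^{k-1}_t$ elsewhere. Then
$a'_t\le h^{k-1}_t\le a'_t+2d_k$ everywhere. With $d=d_k$, let
\[
W^{k,+}:=W[P,\sigma_{k-1},a'],\qquad W^{k,-}:=W[P,\sigma_{k-1}-2s,a'],\qquad h^k:=W^{k,+}.
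\]
By Lemma \ref{lem-anch}, $h^k$ is a $\sigma_k$-supersolution and $h^k\le h^{k-1}$.

The pair $(a^{k-1},a')$ is independent of the $k$th batch, so Lemma \ref{lem-comp} applies to $\hW^k$
and $W^{k,\pm}$. If $x\in\X_t$ is regular in round $k$, then by Lemma \ref{lem-anch}(a),
\[
\hW^k_t(x)\le h^k_t(x)\le W^{k,-}_t(x)+d_k\le\hW^k_t(x)+d_k ,
\]
that is, $x\notin E^k_t$. Consequently the two anchors of round $k+1$ can differ only at states which
are not regular in round $k$.

{\em Step 2: safe states.} Define random sets $G_t\subset\X_t$ backward in time. Let
$G_{T+1}:=\X_{T+1}$, and let $x\in G_t$ if $x$ is regular in round $\ell$ and
\[
P\big(\Phi_t(x,u,\xi)\notin G_{t+1}\big)\le r^2\quad\text{for all }u\in\U .
\]
We show that $\Pr(x_1\notin G_1)\le\delta$. Suppose first that the minimum in $\Lambda(s)$ is the
first term, so that $n\ge T/r^2$. By Step 1, Lemma \ref{lem-comp}(i) and induction on $k$, a given
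state $x\in\X_t$ fails to be regular in round $k$ with probability at most $(2^{k+1}-2)A^{T-t}q$. Let
$p_t:=\sup_x\Pr(x\notin G_t)$, so that $p_{T+1}=0$. By Fubini's theorem, the expectation of
$P(\Phi_t(x,u,\xi)\notin G_{t+1})$ is at most $p_{t+1}$. Markov's inequality and the union bound over
$u$ give
\[
p_t\le2^{\ell+1}A^{T-t}q+(A/2)\,p_{t+1}.
\]
Hence $p_t\le2^{\ell+2}A^{T-t}q$, and $p_1\le2^{\ell+1}A^Te^{-ns^2/36}\le\delta$.

If the minimum is the second term, apply Lemma \ref{lem-comp}(ii) in each round. In the first round
in which some state is not regular, the two anchors coincide. So with probability at least
$1-\ell|\X|q\ge1-\delta$ all states are regular in all rounds, and then $G_t=\X_t$ for all $t$.

{\em Step 3: the risk of the policy.} Write $W^\pm:=W^{\ell,\pm}$ and $d:=d_\ell$. We claim that
\begin{equation}\label{claim}
J^{\hat\pi}_t(x)\le W^-_t(x)+(T+1-t)d\quad\text{for }x\in G_t .
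\end{equation}
This is clear at stage $T+1$. Suppose that it holds at stage $t+1$, and let $x\in G_t$ and
$u:=\hat\pi_t(x)$. By regularity, $W^-_t(x,u)\le\hW^\ell_t(x,u)=\hW^\ell_t(x)\le W^+_t(x)$, so Lemma
\ref{lem-anch}(c) applies. Also $Z_{x,u}[J^{\hat\pi}_{t+1}]\le Z_{x,u}[W^-_{t+1}]+(T-t)d$ outside a
set of $P$-measure at most $r^2$. Since $r\le(3\ell-2)s=\sigma_{\ell-1}-6s$, Lemmas \ref{lem-basic}
and \ref{lem-anch}(c) give
\[
J^{\hat\pi}_t(x)\le\R^P_r\big(Z_{x,u}[W^-_{t+1}]\big)+(T-t)d\le W^-_t(x)+(T+1-t)d .
\]
This proves \eqref{claim}. Finally, $Td\le\e$, and for $x_1\in G_1$ we have
$W^-_1(x_1)\le\hW^\ell_1(x_1)\le h^\ell_1(x_1)\le V^\sigma_1(x_1)$. This gives \eqref{guar}.
\end{proof}

\begin{remark}
Suppose that $\R_\sigma(Z)\le\R(Z)+\omega(\sigma)$ whenever $0\le Z\le B$. Then
$V^\sigma_1\le V^0_1+T\omega(\sigma)$ by Lemma \ref{lem-basic} and induction, and \eqref{guar} bounds
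the usual suboptimality. For example, $\avr^Q_\alpha(Z)=\int_0^B\min\{1,Q(Z>z)/\alpha\}\,dz$ admits
$\omega(\sigma)=2B\sigma/\sqrt\alpha$. We do not claim that the resulting bound is optimal for such
continuous functionals.
\end{remark}

\section{Nested Value-at-Risk}

We now take $\R=\VaR_\alpha$, and Assumption \ref{as-bound} is no longer needed. As in the
introduction, $v(\pi,\theta)$ is the nested $\VaR^P_\theta$ of the total cost under a policy $\pi$,
and $v(\theta)=\min_\pi v(\pi,\theta)$. The SAA counterpart of $v(\theta)$ is $\hat v_N(\theta)$. All
these quantities are nonincreasing in $\theta$.

\subsection{Upper bounds}

\begin{theorem}\label{th-var}
Let Assumption {\rm\ref{as-soc}} hold, and let $\alpha\in(0,1/2]$, $\eta\in(0,\alpha/2]$ and
$\delta\in(0,1)$.
\begin{itemize}
\item[{\rm(i)}] If $N\ge C\alpha\eta^{-2}\big[T\log(K/\eta)+\log(1/\delta)\big]$, then with
probability at least $1-\delta$,
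\[
v(\alpha+\eta)\le\hat v_N(\alpha)\le v(\alpha-\eta).
\]
\item[{\rm(ii)}] Let $\ell:=\lceil\log_2(2T)\rceil$. From
$N\ge C\ell^3\alpha\eta^{-2}\big[T\log(K\ell/\eta)+\log(1/\delta)\big]$ observations one can construct
a policy $\hat\pi$ and a number $\hat z$ such that, with probability at least $1-\delta$,
\[
v(\hat\pi,\alpha)\le\hat z\le v(\alpha-\eta).
\]
The controls of $\hat\pi$ depend on the stage, the state and the accumulated cost.
\end{itemize}
\end{theorem}

\begin{proof}
Let $g:\bbr\to[0,1]$ be either continuous and strictly increasing, or the indicator function of an
interval $(z,\infty)$. In both cases \eqref{equiv} gives $\VaR^Q_\theta(g(Z))=g(\VaR^Q_\theta(Z))$.
Add the accumulated cost to the state, set the running costs to zero, and let the terminal cost be
$g$ of the total cost. The new problem satisfies Assumptions \ref{as-soc} and \ref{as-bound} with
$B=1$. By backward induction, its optimal value, its SAA value and the value of a policy $\pi$ are
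$g(v(\theta))$, $g(\hat v_N(\theta))$ and $g(v(\pi,\theta))$.

(i) Take $g$ continuous and strictly increasing, and $\sigma:=\eta/(3\sqrt\alpha)$. Then
$\sigma\le\sqrt\alpha/6$ and
\begin{equation}\label{conv}
\alpha-\eta\le(\sqrt\alpha-\sigma)^2\le(\sqrt\alpha+\sigma)^2\le\alpha+\eta .
\end{equation}
Moreover $\Lambda(\sigma)\le T\log(81K/\eta^2)\le CT\log(K/\eta)$. The claim follows from Theorem
\ref{th-value} and \eqref{level}.

(ii) Apply (i) to one half of the sample, with the level $\alpha-3\eta/4$ and the tolerance $\eta/4$.
With probability at least $1-\delta/2$ this gives a number $\hat z$ such that
$v(\alpha-\eta/2)\le\hat z\le v(\alpha-\eta)$. Condition on this half and suppose that these
inequalities hold. Let $g$ be the indicator function of $(\hat z,\infty)$. Run the anchored procedure
for the corresponding problem on the other half, with $\e=1/2$ and $\sigma:=\eta/(4\sqrt\alpha)$.
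Since $(\sqrt\alpha-\sigma)^2\ge\alpha-\eta/2$, this problem has
$V^\sigma_1\le g(v(\alpha-\eta/2))=0$ at its initial state. As $\ell\le T$, the sample is large enough
for Theorem \ref{th-policy} with confidence $1-\delta/2$. We obtain $g(v(\hat\pi,\alpha))\le1/2$,
which means that $v(\hat\pi,\alpha)\le\hat z$.
\end{proof}

\subsection{Lower bound}

The next theorem applies to every method, and to requirements weaker than \eqref{goal}.

\begin{theorem}\label{th-lower}
Let $\alpha\in(0,1/2]$, $\eta\in(0,\alpha/8]$, $\delta\in(0,1/4]$, $K\ge2$ and $T\ge3$. There is a
problem with $T$ stages, $K$ controls, finite state and noise spaces, and total cost in $[0,1]$,
which has the following property. Suppose that a possibly randomized method uses $N$ observations and
returns, for every $P$ with probability at least $1-\delta$, a number $\hat v$ such that
$v(\alpha+\eta)-\frac15\le\hat v\le v(\alpha-\eta)+\frac15$. Then
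\begin{equation}\label{lower}
N\ge\frac{\alpha}{700\,\eta^2}\big[T\log(K/\eta)+\log(1/\delta)\big].
\end{equation}
The same holds for a method which returns a policy $\hat\pi$ such that
$v(\hat\pi,\alpha+\eta)\le v(\alpha-\eta)+\frac15$.
\end{theorem}

\begin{proof}
Put $k:=\lfloor1/(8\eta)\rfloor\ge2$, $m:=\max\{K,k\}$ and $M:=m^{T-2}$. The noise is
$\xi=(\zeta,y_1,\dots,y_M)$, where $y_j\in\{0,1\}$. Under all distributions used below its components
are independent. The variable $\zeta$ takes each of the values $1,\dots,k$ with probability $4\eta$,
the value ``high'' with probability $\alpha-2\eta$, and the value ``low'' otherwise.

There are no running costs. There are three absorbing states, labelled $0$, $\frac12$ and $1$, and
the terminal cost is the label. At stage 1 the first control leads to the state $\frac12$, and every
other control {\em starts} an empty word. At each of the stages $2,\dots,T-1$ a letter from
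$\{1,\dots,m\}$ is appended to the word, as follows.
\begin{itemize}
\item If $K\ge k$, the letter is the control. In this case put $p:=\alpha+2\eta$ and
$p':=\alpha-2\eta$.
\item If $K<k$, the letter is $\zeta$, except that ``high'' and ``low'' lead to the absorbing states
$1$ and $0$. In this case put $p:=\alpha-2\eta$ and $p':=\alpha+2\eta$.
\end{itemize}
A completed word is identified with an index $j\le M$, and at stage $T$ it leads to the absorbing
state $y_j$. Under $P^0$ all the $y_i$ have mean $p$. Under $P^j$, $j=1,\dots,M$, the variable $y_j$
has mean $p'$ and the others have mean $p$.

Let $|\theta-\alpha|\le\eta$. The $\VaR_\theta$ of a variable with values in $\{0,1\}$ equals $1$ iff
its mean exceeds $\theta$. In the first case the value of starting is the minimum of the values of
the completed words. It is $1$ under $P^0$ and $0$ under each $P^j$. In the second case the value of
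an incomplete word is the maximum of the values of its extensions by one letter. Indeed, the
probability of moving to a state of value $1$ is $\alpha-2\eta$ if all extensions have value $0$, and
at least $\alpha+2\eta$ otherwise. So the value of starting is $0$ under $P^0$ and $1$ under each
$P^j$.

If starting has value $0$, then $v(\theta)=0$ and an acceptable policy must start. If it has value
$1$, then $v(\theta)=\frac12$ and an acceptable policy must not start. Hence a method of either kind
gives a test $\varphi$, with values in $[0,1]$, such that $\bbe^0\varphi\le\delta$ and
$\bbe^j\varphi\ge1-\delta$ for all $j\ge1$.

Let $L_j$ be the likelihood ratio of the sample under $P^j$ with respect to $P^0$, and let
$\bar L:=M^{-1}\sum_jL_j$. Under $P^0$ the $L_j$ are independent, with mean $1$ and second moment
$(1+\chi)^N$, where
\[
\chi:=\frac{(p-p')^2}{p(1-p)}\le\frac{35\eta^2}{\alpha}.
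\]
Here we used that $p\in[3\alpha/4,5\alpha/4]$, and hence $p(1-p)\ge15\alpha/32$. By the
Cauchy--Schwarz inequality,
\[
\tfrac14\le(1-2\delta)^2\le\big(\bbe^0[(\bar L-1)\varphi]\big)^2\le\delta\,e^{N\chi}/M .
\]
Therefore $N\ge\alpha(35\eta^2)^{-1}\log(M/(4\delta))$. Finally, $1/\eta<8(k+1)\le k^5$ and
$T\le3(T-2)$ give $T\log(K/\eta)\le18\log M$. Also $\log(1/\delta)\le\log(1/(4\delta))+2\log M$. The
bracket in \eqref{lower} is thus at most $20\log(M/(4\delta))$.
\end{proof}

\subsection{Policies of the Sample Average Approximation}

An {\em SAA policy} chooses at every state a minimizer in the SAA dynamic equations. Such a policy
can be much worse than the accuracy of the SAA value suggests.

\begin{theorem}\label{th-fail}
Let $\alpha=1/2$, $k\ge5$ and $T=2k+2$. There is a problem with $\X_t=[0,1]^3$, $\U=\{0,1\}$, noise
uniform on $[0,1]$, and costs and dynamics which are $3$-Lipschitz in $(x,u,\xi)$ for the max-norm,
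such that the following holds. We have $v(\theta)\le1$ for all $\theta$. If $N\le2^k/20$, then with
probability at least $0.9$ every SAA policy $\hat\pi$ satisfies $v(\hat\pi,\theta)\ge2$ for all
$\theta\in(0,0.9)$.
\end{theorem}

\begin{proof}
Put $M:=2^k$. The state is $(w,y,z)$, starting from $(1,0,0)$. In the following table, coordinates
which are not listed stay unchanged.
\[
\begin{array}{l|l|l}
\text{stage}&\text{transition}&\text{cost}\\\hline
1,\dots,k&w\leftarrow(w+u)/2&0\\
k+1&y\leftarrow\xi&w\\
k+2&z\leftarrow u\min\{[\xi-w]_+,\,|\xi-y|\}&2(1-u)\\
k+3,\dots,2k+2&z\leftarrow\min\{2z,1\}&0
\end{array}
\]
The terminal cost is $3z$. So the controller first selects and pays any number
$w\in\{1/M,2/M,\dots,1\}$. After observing $y$, it either stops ($u=0$) and pays $2$, or continues
($u=1$) and pays
\[
f_{w,y}(\xi):=3\min\big\{1,\ M[\xi-w]_+,\ M|\xi-y|\big\}.
\]
The policy $u\equiv1$ has total cost $1$, and hence $v(\theta)\le1$.

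Let $\xi_{(1)}<\dots<\xi_{(N)}$ be the ordered sample, $\xi_{(0)}:=0$ and $m:=\lceil N/2\rceil$. The
empirical $\VaR_{1/2}$ of a function is the $m$th smallest of its sample values. Let $w^*$ be the
smallest admissible $w$ with $w\ge\xi_{(m-1)}$. If $y=\xi_{(j)}$ with $j\ge m$, then $f_{w^*,y}$
vanishes at the $m$ points $\xi_{(1)},\dots,\xi_{(m-1)},\xi_{(j)}$, so its empirical Value-at-Risk is
$0$. There are $N-m+1\ge m$ such values of $y$. Hence the SAA value of selecting $w^*$ is $w^*$. As
the costs are nonnegative, every SAA policy selects a number
$\hat w\le w^*\le\xi_{(m-1)}+1/M$.

The event $\xi_{(m)}-\xi_{(m-1)}\ge2/M$ has probability $(1-2/M)^N\ge0.9$. Suppose that it occurs,
and let $y$ be at distance at least $1/M$ from all sample points. Then $f_{\hat w,y}(\xi_{(j)})=3$
for all $j\ge m$. The empirical value of continuing is therefore $3$, and the SAA policy stops. The
set of such $y$ has $P$-measure at least $1-2N/M\ge0.9$. Hence $v(\hat\pi,\theta)\ge2$ for
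$\theta<0.9$.
\end{proof}

For the same problem, Theorem \ref{th-var}(ii) with $\eta=1/4$ and $\delta=0.1$ gives a policy with
$v(\hat\pi,1/2)\le1$ from $O(T\log^4T)$ observations.

\subsection{Infinite horizon setting}

Let $\beta\in(0,1)$, and let $c:\X\times\U\times\Xi\to[0,1]$ and $\Phi:\X\times\U\times\Xi\to\X$ be
measurable. Consider the Bellman equation
\begin{equation}\label{bell}
V(x)=\min_{u\in\U}\VaR^P_\theta\big[c(x,u,\xi)+\beta V(\Phi(x,u,\xi))\big].
\end{equation}
Let $v_\infty(\theta)$ be the value at $x_1$ of its bounded solution, and let
$\hat v_{\infty,N}(\theta)$ be the SAA counterpart. They are the limits of the optimal values of the
$T$-stage problems with $c_t=\beta^{t-1}c$ and $c_{T+1}=0$, which are the value iterates of
\eqref{bell} started from zero. The value $v_\infty(\pi,\theta)$ of a policy is defined by the same
limit. Truncation lowers each of these values by at most $\beta^T/(1-\beta)$. For $\e\in(0,1)$ put
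\[
T:=\Big\lceil\frac1{1-\beta}\log\frac4{\e(1-\beta)}\Big\rceil,\qquad
\ell:=\Big\lceil\log_2\frac{4T}{\e(1-\beta)}\Big\rceil .
\]
We consider two settings.
\begin{itemize}
\item[(a)] The state space is arbitrary and $\U$ has $K<\infty$ elements. Put
$\Gamma:=T\log(K/\eta)$.
\item[(b)] The sets $\X\subset\bbr^{n_x}$ and $\U\subset\bbr^{n_u}$ are compact, with diameters at
most $D$. For every $\xi$, the functions $c$ and $\Phi$ are $L$-Lipschitz in $x$ and in $u$, where
$L\ge1$. Put $\Gamma:=(n_x+n_u)\big[T\log L+\log((2+D)T/\e)\big]+\log(1/\eta)$.
\end{itemize}

\begin{theorem}\label{th-disc}
Suppose that {\rm(a)} or {\rm(b)} holds. Let $P$ be arbitrary, $\alpha\in(0,1/2]$,
$\eta\in(0,\alpha/2]$, $\delta\in(0,1)$, and $N_0:=C\alpha\eta^{-2}[\Gamma+\log(1/\delta)]$. If
$N\ge N_0$, then with probability at least $1-\delta$,
\[
v_\infty(\alpha+\eta)-\e\le\hat v_{\infty,N}(\alpha)\le v_\infty(\alpha-\eta)+\e .
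\]
From $N\ge\ell^4N_0$ observations one can construct a policy $\hat\pi$, not necessarily stationary or
Markov, such that $v_\infty(\hat\pi,\alpha)\le v_\infty(\alpha-\eta)+\e$ with probability at least
$1-\delta$.
\end{theorem}

\begin{proof}
Truncation at $T$ changes the values by at most $\e/4$. The truncated problem satisfies Assumption
\ref{as-bound} with $B=(1-\beta)^{-1}$. At every level its value functions lie between $0$ and the
sum of the remaining cost bounds, so \eqref{level} applies at each stage. In setting (a) we use
Theorems \ref{th-value} and \ref{th-policy}, with $\sigma=\eta/(3\sqrt\alpha)$ and with $\e/4$ in
place of $\e$, together with \eqref{conv}. The sample sizes are sufficient because
\begin{equation}\label{Gam}
\Lambda(\sigma)\le C\Gamma\qquad\text{and}\qquad\Lambda(\sigma/(7\ell))+\ell\le C\ell\,\Gamma .
\end{equation}
After stage $T$ the policy uses an arbitrary control.

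In setting (b) put $G:=TL^T$ and $\gamma:=\e/(8TG)$. Choose $\gamma$-nets $\X'\subset\X$, with
$x_1\in\X'$, and $\U'\subset\U$ such that $|\X'|\,|\U'|\le(1+2D/\gamma)^{n_x+n_u}$. The {\em rounded}
problem has controls in $\U'$, and replaces each new state by a nearest point of $\X'$. By the second
term in \eqref{Lambda}, it satisfies \eqref{Gam}, and the same two theorems apply to it.

It remains to compare the rounded and the truncated problems. The Value-at-Risk is nonexpansive in
the sup-norm. Hence, for every distribution and every level, the value functions of the truncated
problem and the expressions minimized in its dynamic equations are Lipschitz, in $x$ and in $u$, with
constant $L+\dots+L^T\le G$. Rounding the control and the next state adds an error of at most
$2G\gamma$ at each stage. So the optimal values of the two problems differ by at most
$2TG\gamma=\e/4$, both under $P$ and under $P_N$.

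To implement a policy of the rounded problem, run the rounded system on the observed noise and apply
its controls to the original system. The two states stay within $TL^{T-1}\gamma$ of each other. The
total costs then differ by at most $TG\gamma=\e/8$ on every noise path, and so do their nested
Values-at-Risk. The errors add up to at most $3\e/4$ for the value and $7\e/8$ for the policy.
\end{proof}

\begin{remark}
Under the assumptions of \cite[Theorem 3.1]{SL25}, the function $v_\infty$ is constant on
$(\alpha-\kappa,\alpha+\kappa)$. For $\alpha\le1/2$, setting (b) with $\eta=\kappa/2$ then recovers
the order of that bound at the initial state, up to logarithms.

In setting (a), the linear growth in $(1-\beta)^{-1}$ cannot be avoided. Take the problem of Theorem
\ref{th-lower} with $T'$ stages, include the stage in the state, and charge the label in every period
after $T'$. All values are multiplied by $\beta^{T'}/(1-\beta)$, so \eqref{lower} holds with $T'$ in
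place of $T$ whenever $\beta^{T'}\ge5\e(1-\beta)$. For $\beta\ge1/2$ and $\e\le1/100$, the largest
such $T'$ is at least $3$ and is of order $T$. In this range, and for $K$, $\eta$ and $\delta$ as in
Theorem \ref{th-lower}, the size $N_0$ is optimal up to a constant.
\end{remark}

For almost all levels, the change of the level can be removed.

\begin{cor}\label{cor-ae}
Fix a problem satisfying {\rm(a)} or {\rm(b)}, and any distribution $P$. For Lebesgue almost every
$\alpha\in(0,1/2)$ one can construct from $N$ observations a policy $\hat\pi_N$ such that, for all
large $N$ and with probability at least $1-1/N$,
\[
\big|\hat v_{\infty,N}(\alpha)-v_\infty(\alpha)\big|+
\big(v_\infty(\hat\pi_N,\alpha)-v_\infty(\alpha)\big)\le C_*N^{-1/2}\log^3N .
\]
The constant $C_*$ depends on the problem, on $P$ and on $\alpha$.
\end{cor}

\begin{proof}
In Theorem \ref{th-disc} take $\e=1/N$, $\delta=1/(2N)$ and $\eta=C'N^{-1/2}\log^3N$. Then $T$ and
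$\ell$ are $O(\log N)$ and $\Gamma=O(\log^2N)$. So $N\ge\ell^4N_0$ for a large enough $C'$, which
does not depend on $P$. With probability at least $1-1/N$, both errors are at most
$v_\infty(\alpha-\eta)-v_\infty(\alpha+\eta)+1/N$. The monotone function $v_\infty$ is differentiable
almost everywhere, and at a point of differentiability this bound is $O(\eta)$.
\end{proof}

\section{Risk averse Markov Decision Processes}

Consider a discounted MDP with a finite state set ${\cal S}$, $K$ actions, known costs
$c(x,u,x')\in[0,1]$, and an unknown transition kernel which can be sampled at every state-action
pair. Let $\xi$ be an array which contains one independent draw $\xi(x,u)$ of the next state for each
pair, and put $\Phi(x,u,\xi):=\xi(x,u)$. The nested Value-at-Risk Bellman equation of the MDP
(cf., \cite[Section 4]{SL25}) is then of the form \eqref{bell}. A sample of size $N$ consists of $N$
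transitions from each pair.

\begin{cor}
For such an MDP, Theorem {\rm\ref{th-disc}} holds with $\Gamma:=\log(K|{\cal S}|T/\eta)$.
\end{cor}

\begin{proof}
The truncated problem has $T|{\cal S}|$ states in total. So \eqref{Gam} follows from the second term
in \eqref{Lambda}, and the proof for setting (a) applies.
\end{proof}

Thus the number of transitions per state-action pair needed for
$v_\infty(\hat\pi,\alpha)\le v_\infty(\alpha-\eta)+\e$ is at most $\alpha\eta^{-2}$ times a factor
polylogarithmic in $|{\cal S}|$, $K$, $(1-\beta)^{-1}$, $\e^{-1}$, $\eta^{-1}$ and $\delta^{-1}$. No
condition on the transition probabilities is required.

\end{document}
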